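\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{op}{Open Problem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{obs}{Observation}
\newtheorem*{asm}{Assumption}

\newcommand{\iv}[1]{\llbracket #1 \rrbracket}

\title{The Complexity of Learning Word Order from Meaning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study principled parametric context-free grammars (PPCFGs) whose parameters
  control only word order, and a learner who receives each sentence together
  with its complete unordered derivation tree. Is parameter setting then easy?
  We show that reordering alone can compute any Boolean function while revealing
  nothing but its value, and we present three results. First, with $n$
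  parameters of $k$ values each, nested to depth at most $D$, a learner that
  never speaks incorrectly must ask for help exactly
  \[ \sum_{j=1}^{\lceil D/2 \rceil} \binom{n}{j}(k-1)^j \]
  times in the worst case; for fixed $D$ this is achieved in polynomial time.
  Second, fitting head-direction parameters to data is in $\mathsf{P}$ if no
  word occurs more than twice in a sentence, and is $\mathsf{NP}$-complete if a
  word may occur three times. Third, assuming local pseudorandom generators of
  every polynomial stretch, head-direction parameters cannot be learned
  efficiently even by a learner that may guess and may use any hypothesis.
\end{abstract}
\newpage

\section{Introduction}

Children hear sentences in situations that tell them much about what those
sentences mean. A long tradition in the study of language acquisition idealizes
this by giving the learner the underlying structure of each utterance along with
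its words \cite{wexler80}. In the Principles and Parameters framework, the task
that remains is to set finitely many parameters, and the standard examples
concern word order: whether a verb precedes its object, or an adposition its
noun phrase \cite{gibson94}.

But how hard is that remaining task? Andreas \cite{andreas12} modeled the
framework by PPCFGs and proved several hardness results for them. His parameters
may exchange a rule for an unrelated one, and his learner sees only strings. It
is natural to expect the difficulty to vanish if the parameters only permute
constituents and the learner is told which rules built each sentence. We know of
no earlier analysis of this case.

The difficulty does not vanish, and we can measure it exactly. The obstacle is
that a word may occur several times, so that the learner cannot tell which
occurrence comes from which leaf of the tree. We construct trees of depth $2d-1$
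whose sentence depends on an arbitrary Boolean function of $d$ parameters and on
nothing else. In the other direction, cutting a tree of depth $2d$ across the
middle turns everything its sentence says about the parameters into equations of
degree $d$. The two arguments give the same number.

After reviewing the learning models and earlier work, we define word-order
grammars and describe the construction. We then prove an unconditional, a
complexity-theoretic and a cryptographic result, in that order.

\section{Background}

\subsection{Definitions}

We write $[n]$ for $\{1,\dots,n\}$, and $\iv{C}$ for $1$ if the condition $C$
holds and $0$ otherwise.

\subsubsection{Parametric grammars}

\begin{defn}[after \cite{andreas12}]
  An {\bf $(n,k)$-PPCFG} $\Gamma$ has nonterminals, a terminal alphabet
  $\Sigma$, a start symbol $S$, some {\bf fixed} context-free productions, and
  $n$ {\bf groups} of $k$ productions each. A {\bf setting} $p \in [k]^n$ gives
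  the context-free grammar $\Gamma_p$ consisting of the fixed productions and,
  for each $i$, production $p_i$ of group $i$.
\end{defn}

Andreas encodes a fixed production as a group of $k$ identical copies. We list
fixed productions separately, so that $n$ counts only the parameters.

\subsubsection{Online learning}

We use Littlestone's mistake bound model \cite{littlestone88}, and the variant
in which the learner must know when it is right \cite{rivest88,li08}.

\begin{defn}
  An {\bf online learner} for an unknown function receives an input in each
  round, outputs a value or {\bf passes}, and is then told the correct value. A
  {\bf failure} is a round in which it does not output the correct value. The
  learner is {\bf cautious} if, for every permitted target and sequence of
  inputs, it never outputs a wrong value.
\end{defn}

\subsubsection{Local pseudorandom generators}

Fix $f : \{0,1\}^d \to \{0,1\}$. For $\sigma \in \{0,1\}^N$ and $I =
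(i_1,\dots,i_d)$, let $\sigma_I = (\sigma_{i_1},\dots,\sigma_{i_d})$. The
following generator is due to Goldreich \cite{goldreich00}.

\begin{defn}
  Let $\tau \geq 2$ be an integer and $m = N^\tau$. Let $I_1,\dots,I_m$ be
  independent uniform $d$-tuples of distinct elements of $[N]$, and let $\sigma$
  be uniform. We call $f$ {\bf secure for stretch $N^\tau$} if no probabilistic
  polynomial-time algorithm, given the tuples, distinguishes
  $(f(\sigma_{I_1}),\dots,f(\sigma_{I_m}))$ from $m$ uniform bits with
  advantage greater than $1/3$ for all large $N$.
\end{defn}

\begin{asm}[local generators; see \cite{daniely21}]
  For every $\tau$, some $f$ is secure for stretch $N^\tau$.
\end{asm}

Applebaum and Lovett \cite{applebaum16} conjecture more specifically that one
may take the XOR of $5\tau$ bits and the majority of $36\tau+1$ further bits, so
that $d = 41\tau+1$.

\subsection{Hardness of language learning}

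Andreas shows that exponentially many membership and equivalence queries may be
needed to find a setting of a PPCFG, and that finding a setting which generates
given strings is $\mathsf{NP}$-hard. In the family used for the first result
every language has one sentence, so a single positive example would identify it.
For unrestricted hypotheses, cryptographic hardness is known for finite automata
\cite{kearns94}, and for context-free grammars even with membership queries
\cite{angluin95}. Daniely and Vardi \cite{daniely21} derive many such results
from local generators. In none of these language learning problems is the
learner told which rules derive a string.

\subsection{Learning from structured examples}

Structure is known to help. Wexler and Culicover \cite{wexler80} prove that
certain transformational grammars are learnable in the limit from base
structures paired with sentences. Sakakibara \cite{sakakibara90} learns
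context-free grammars in polynomial time from queries about ordered, unlabeled
derivation trees.

The closest work we know is that of Mayer, Hamza and Kun\v{c}ak \cite{mayer17},
on single-state tree-to-string transducers. There the order of subtrees is known
and the inserted strings are unknown, which is the reverse of our situation.
They show that consistency with a sample is $\mathsf{NP}$-complete, while a
learner that chooses its own trees needs only linearly many. Our learner does
not choose its trees, and our lower bounds on failures hold however it
represents its hypotheses.

\section{Word-Order Grammars}

\subsection{Motivation}

If no word is repeated in a sentence, the learner can locate every leaf of the
tree and read off the order of the constituents. Two small examples show what
repetition can conceal. In both, a bit decides whether a node exchanges its two
children.

\begin{itemize}
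  \item {\bf Counting.} Start with the word $b$ and attach the word $a$ three
    times, each time on the left or the right. The sentence $abaa$ says that
    exactly one attachment was on the left, but not which.
  \item {\bf Parity.} Let one bit control two nodes with children $(0,1)$ and
    $(1,0)$, and let a second bit control their common parent. The sentence is
    $0110$ if the bits are equal and $1001$ otherwise.
\end{itemize}
Both examples give linear equations, from which it is easy to make predictions.
We will see that deeper trees give arbitrary constraints.

\subsection{Construction}

\begin{defn}
  A {\bf word-order grammar} is a PPCFG in which group $i$ consists of a
  production $A_i \to \alpha_i$ with its right-hand side rearranged by each of
  $k$ specified permutations. It is a {\bf head-direction grammar} if every
  group has the form $(A \to XY), (A \to YX)$ and every fixed production has a
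  right-hand side of length 1 or 2.
\end{defn}

Two settings of such a grammar are related by a syntax-directed translation
\cite{aho69}, or in the head-direction case by an inversion transduction
\cite{wu97}. All settings share the same derivations up to order, and we take
these as our idealized meanings.

\begin{defn}
  A {\bf meaning} $t$ is a derivation tree from $S$ to a terminal string, using
  the fixed productions and the productions $A_i \to \alpha_i$, with every
  nonterminal node labeled by the fixed production or group used. Its
  {\bf sentence} $y_p(t)$ is obtained by rearranging the children of each node
  of group $i$ by permutation number $p_i$ and reading the terminals from left
  to right. The {\bf depth} of $t$ is the largest number of group nodes on a
  path down from its root. We use the same terms for subtrees.
\end{defn}

Thus $L(\Gamma_p)$ is the set of all sentences $y_p(t)$. The length of $y_p(u)$
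does not depend on $p$ for any subtree $u$.

\begin{defn}
  A learner {\bf learns word order from meaning} by learning the function $t
  \mapsto y_{p^*}(t)$ online, where $\Gamma$ is given and the setting $p^*$ is
  unknown. It runs in {\bf polynomial time} if each round takes time polynomial
  in the size of $\Gamma$ and of the data received so far.
\end{defn}

\begin{obs}
  A learner with unlimited time that may guess needs at most $n \log_2 k$
  failures. It outputs the sentence favored by the most settings still
  consistent with the data, and each failure eliminates at least half of them
  \cite{littlestone88}. Any larger lower bound must therefore restrict either
  guessing or time.
\end{obs}

\subsection{Computing by reordering}

\begin{defn}
  A {\bf mobile} on the bits $b_1,\dots,b_d$ is a complete tree of uniform
  arity with leaves labeled $0$ or $1$. Each level of inner nodes {\bf reads}
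  one of the bits. Each inner node has two orderings of its children, numbered
  $0$ and $1$ and possibly equal, and uses the one selected by the bit it reads.
  The mobile {\bf computes} $f : \{0,1\}^d \to \{0,1\}$ if there are distinct
  strings $W_0, W_1$ of equal length such that, for every $b$, its leaves spell
  $W_{f(b)}$.
\end{defn}

The requirement is strong, since the \emph{whole} string must be the same on all
inputs with the same value of $f$. To meet it we use a permutation branching
program \cite{barrington89} that erases its work \cite{bennett73}, and we store
its state in a form on which every step acts by reordering. The passage to
binary trees is the Krasner--Kaloujnine embedding \cite{krasner51}, which we
spell out.

\begin{prop}
  \label{mobile}
  Every $f : \{0,1\}^d \to \{0,1\}$ is computed by a mobile of height $2d-1$,
  and also by a binary mobile. The conjunction of $d$ bits is computed by a
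  binary mobile of height $O(d^2)$.
\end{prop}

\begin{proof}
  \emph{The program.} Choose an abelian group $R$ whose order is a power of two,
  elements $r_1,\dots,r_{d-1} \in R$, and a function $\varphi : R \times \{0,1\}
  \to \{0,1\}$ such that
  \[ f(b) = \varphi(b_1r_1 + \dots + b_{d-1}r_{d-1},\, b_d). \]
  We can always take $R = \mathbb{Z}_2^{d-1}$ with its standard basis. For the
  conjunction we can instead take $R$ cyclic of order the least power of two
  that is at least $d$, with all $r_j = 1$ and $\varphi(x,\beta) = \iv{x = d-1
  \text{ and } \beta = 1}$.

  Let $G$ be the group of permutations of $R \times \mathbb{Z}_2$ of the form
  \[ (x,c) \mapsto (x + r,\ c + \psi(x)), \qquad r \in R,\quad \psi : R \to
  \mathbb{Z}_2. \]
  Its order $\gamma = |R|\,2^{|R|}$ is a power of two. Start in the state
  $\omega_0 = (0,0)$ and perform the following $2d-1$ steps: add $b_jr_j$ to $x$
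  for $j = 1,\dots,d-1$; add $\varphi(x,b_d)$ to $c$; subtract $b_jr_j$ from $x$
  for $j = 1,\dots,d-1$. Step $\ell$ reads one bit, and if that bit is $\beta$
  it applies an element $g_{\ell,\beta} \in G$. Write $\omega_\ell$ for the
  state after step $\ell$. Then $\omega_{2d-1} = (0,f(b))$.

  \emph{The mobile.} List $G$ as $h_1,\dots,h_\gamma$, with $h_1$ the identity.
  Encode states as strings by
  \[ E_0(x,c) = c, \qquad
     E_\ell(\omega) = E_{\ell-1}(h_1\omega) \cdots E_{\ell-1}(h_\gamma\omega).
  \]
  For $h \in G$, let $T_{0,h}$ be a leaf labeled $E_0(h\omega_0)$. For $\ell
  \geq 1$, let $T_{\ell,h}$ have a root that reads the bit of step $\ell$ and
  has one child $T_{\ell-1,g}$ for each $g \in G$. Its ordering number $\beta$
  is
  \[ T_{\ell-1,\,h_1hg_{\ell,\beta}},\ \dots,\
     T_{\ell-1,\,h_\gamma hg_{\ell,\beta}}. \]
  This lists each child once, because right multiplication is a bijection of
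  $G$.

  We claim that $T_{\ell,h}$ spells $E_\ell(h\omega_\ell)$. This is true for
  $\ell = 0$. For $\ell \geq 1$, suppose the bit read is $\beta$. By induction
  the child in place $j$ spells
  \[ E_{\ell-1}(h_jhg_{\ell,\beta}\,\omega_{\ell-1})
     = E_{\ell-1}(h_jh\,\omega_\ell), \]
  and concatenating over $j$ proves the claim. So $T_{2d-1,h_1}$ spells
  $W_{f(b)}$, where $W_c = E_{2d-1}(0,c)$. The first letter of $W_c$ is $c$, so
  $W_0 \neq W_1$.

  \emph{Binary branching.} As $\gamma = 2^\lambda$ for some $\lambda$, there are
  subgroups $1 = G_0 < G_1 < \dots < G_\lambda = G$, each of index two in the
  next. Their right cosets form a complete binary tree under inclusion. Choose
  the list $h_1,\dots,h_\gamma$ so that each of these cosets is an interval.
  Right multiplication by $hg_{\ell,\beta}$ permutes the right cosets of each
  $G_j$, so each coset is also an interval in both orderings at the root of
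  $T_{\ell,h}$. Replace that root by the tree of cosets. Every new node reads
  the same bit as the old one, and its ordering $\beta$ lists its two halves as
  they appear in the old ordering $\beta$. Doing this at every inner node
  preserves the string and gives a binary mobile of height $(2d-1)\lambda$. For
  the conjunction, $|R| < 2d$ and so $\lambda = O(d)$.
\end{proof}

\section{Generic bounds for word-order grammars}

We now determine the number of passes a cautious learner needs. Let $B_d$ be the
set of settings that differ from $(1,\dots,1)$ in at most $d$ places, and let
\[ M_d = |B_d| = \sum_{j=0}^{d} \binom{n}{j}(k-1)^j. \]

\begin{thm}
  \label{exact}
  Let $n, D \geq 1$ and $k \geq 2$, and put $d = \lceil D/2 \rceil$.
  \begin{enumerate}
    \item There is a cautious learner that passes at most $M_d - 1$ times on
      every word-order $(n,k)$-PPCFG and every sequence of meanings of depth at
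      most $D$. Each round takes time polynomial in $M_d$ and the sizes of
      $\Gamma$ and the data.
    \item There is a word-order $(n,k)$-PPCFG over $\{0,1\}$, with a target
      setting and a sequence of meanings of depth at most $D$, on which every
      cautious learner passes $M_d - 1$ times.
  \end{enumerate}
\end{thm}

In particular, at depth $2n-1$ a cautious learner can be made to eliminate the
$k^n - 1$ wrong settings one at a time.

\subsection{The learner}

Let $F_d$ be the rational vector space spanned by the functions $[k]^n \to
\mathbb{Q}$ that depend on at most $d$ parameters. Note that $F_aF_b \subseteq
F_{a+b}$. Since $\iv{p_i = 1} = 1 - \sum_{c \neq 1} \iv{p_i = c}$, the space
$F_d$ is spanned by the monomials
\[ \mu_q(p) = \prod_{i \,:\, q_i \neq 1} \iv{p_i = q_i}, \qquad q \in B_d. \]
Write $|q|$ for the number of $i$ with $q_i \neq 1$. Then
\begin{equation}
  \label{triangular}
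  \mu_q(q) = 1, \qquad
  \mu_{q'}(q) = 0 \quad \text{if } q' \neq q \text{ and } |q'| \geq |q|.
\end{equation}
So the matrix of values of these monomials on $B_d$ is triangular with unit
diagonal. Hence $F_d$ has dimension $M_d$, and a function in $F_d$ is determined
by its values on $B_d$.

\begin{defn}
  A {\bf test of degree $d$} for a meaning $t$ is a list of expressions
  $e(p,z)$, where $z$ is a vector of rational unknowns, such that:
  \begin{enumerate}
    \item each $e$ is affine in $z$ for fixed $p$, and lies in $F_d$ for fixed
      $z$;
    \item for each $p$, exactly one $z$ makes all the $e(p,z)$ zero, and given
      $t$, this $z$ and the sentence $y_p(t)$ can be computed from one another.
  \end{enumerate}
  These conversions, and the listing of all the affine functions $e(p,\cdot)$
  for a given $p$, must take time polynomial in the sizes of $\Gamma$ and $t$.
\end{defn}

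Counting independent low-degree equations is a familiar argument
\cite{jansen19}. Here the unknowns $z$ also let the learner find its answer
without searching through sentences.

\begin{prop}
  \label{learner}
  On any class of meanings with tests of degree $d$, a cautious learner can pass
  at most $M_d - 1$ times, using time polynomial in $M_d$ and the sizes of
  $\Gamma$ and the data.
\end{prop}

\begin{proof}
  The learner keeps a basis of a subspace $K \subseteq F_d$ of functions that
  vanish at $p^*$, starting with $K = 0$. Functions are stored by their values
  on $B_d$. Given $t$, it looks for a $z$ such that $e(\cdot,z) \in K$ for every
  $e$ in the test. This is a system of linear equations in $z$ and the
  coefficients of the basis functions.

  If there is a solution, then $e(p^*,z) = 0$ for every $e$. So $z$ gives the
  correct sentence, which the learner outputs. Otherwise it passes, is told the
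  sentence, and computes the corresponding $z^*$. All the functions
  $e(\cdot,z^*)$ vanish at $p^*$, and at least one is outside $K$. The learner
  adds such a function to its basis. Each pass increases $\dim K$, and $K$ never
  contains the constant $1$, so there are at most $M_d - 1$ passes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}, part 1]
  We construct a test of degree $d$ for a meaning $t$ of depth at most $D \leq
  2d$. Let its sentences have length $s$.

  First, if a subtree $u$ has depth $\delta$, then for each position $m$ and
  terminal $a$ the function $p \mapsto \iv{y_p(u)_m = a}$ lies in $F_\delta$.
  This follows by induction on $u$. For a terminal leaf the function is
  constant. At a fixed node, position $m$ is a fixed position of a fixed child.
  At a node of group $i$ the same is true once $p_i$ is known, so the function
  has the form $\sum_c \iv{p_i = c}\, g_c(p)$ with each $g_c \in F_{\delta-1}$.

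  Call the maximal subtrees of depth at most $d$ the \emph{pieces} of $t$. Every
  terminal leaf lies in exactly one piece. If a piece $u$ is not all of $t$, the
  subtree at its parent has depth at least $d+1$. Then at most $D-d-1$ group
  nodes lie strictly above the parent, and at most $D - d \leq d$ lie strictly
  above $u$. Let $o_u(p)$ be the number of terminals that precede $u$ in
  $y_p(t)$. Lengths of subtrees do not depend on $p$, so $o_u$ depends only on
  the at most $d$ parameters used above $u$.

  Take unknowns $z_{j,a}$ for $j \in [s]$ and $a \in \Sigma$. For each piece
  $u$, position $m$ in its sentence, and terminal $a$, put
  \[ e_{u,m,a}(p,z) = \iv{y_p(u)_m = a} - z_{o_u(p)+m,\,a}. \]
  This is affine in $z$, and for fixed $z$ both terms lie in $F_d$. For fixed
  $p$, the numbers $o_u(p)+m$ run through $[s]$ exactly once. So the expressions
  all vanish precisely when $z_{j,a} = \iv{y_p(t)_j = a}$ for all $j$ and $a$.
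  Proposition~\ref{learner} applies.
\end{proof}

\subsection{The adversary}

\begin{proof}[Proof of Theorem~\ref{exact}, part 2]
  For each $j \in [d]$, fix a mobile of height $2j-1$ that computes the
  conjunction of $j$ bits, with strings $W^j_0 \neq W^j_1$. Let $P$ be the
  finite set of permutations that carry ordering $0$ to ordering $1$ at some
  node of these mobiles.

  Every group of our grammar has left-hand side $S$. The right-hand side of
  group $i$ is a sequence of blocks, one for each pair $(c,\pi) \in
  \{2,\dots,k\} \times P$. Block $(c,\pi)$ consists of as many fresh
  nonterminals as $\pi$ has points. It is rearranged by $\pi$ when $p_i = c$,
  and is left alone otherwise. Each fresh nonterminal $Z$ has the fixed
  productions
  \[ Z \to S, \qquad Z \to 0, \qquad Z \to 1, \qquad Z \to \varepsilon. \]
  For fixed $k$ and $D$ this grammar has $O(n)$ symbols.

  Let $q \in B_d$ with $j = |q| \geq 1$. Associate the $j$ bits of the $j$th
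  mobile with the indices $i$ for which $q_i \neq 1$, and turn that mobile into
  a meaning $t_q$ as follows. A node that reads the bit of $i$ and has
  permutation $\pi$ becomes a node of group $i$. Its children, in ordering $0$,
  fill block $(q_i,\pi)$, and all other blocks derive $\varepsilon$. This node
  uses ordering $1$ if $p_i = q_i$ and ordering $0$ otherwise. Therefore $t_q$
  has depth $2j-1 \leq D$, and
  \[ y_p(t_q) = W^{j}_{\mu_q(p)} \quad \text{for all } p. \]

  Take $p^* = (1,\dots,1)$ and present the $M_d - 1$ meanings $t_q$ in order of
  nonincreasing $|q|$. The correct sentence for $t_q$ is always $W^{|q|}_0$.
  When $t_q$ is presented, \eqref{triangular} shows that the setting $q$ agrees
  with $p^*$ on all earlier meanings and disagrees on this one. Any output would
  be wrong for one of these two targets, so a cautious learner passes.
\end{proof}

\subsection{Meanings of unbounded depth}

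Proposition~\ref{learner} also handles deep trees whose sentences are short or
have little repetition. The second case below uses a Chebyshev polynomial in the
manner of Krasikov and Roditty's work on sequence reconstruction
\cite{krasikov97}.

\begin{prop}
  \label{moments}
  The learner's guarantees in Theorem~\ref{exact} hold, with $M_d - 1$ passes,
  for meanings of any depth, provided that each sentence either contains no
  terminal more than $d$ times or has length $s \leq d^2/8$.
\end{prop}

\begin{proof}
  The position $\mathrm{pos}_v(p)$ of a terminal leaf $v$ is $1$ plus, for each
  ancestor, the total length of the children placed before the one containing
  $v$. Each term depends on at most one parameter, so $\mathrm{pos}_v \in F_1$.
  Use the expressions
  \[ \sum_{v \text{ labeled } a} \mathrm{pos}_v(p)^j - z_{a,j},
     \qquad a \in \Sigma,\quad 0 \leq j \leq \min(d,s). \]
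  To see that they form a test, we must recover the set $J$ of positions of $a$
  from these power sums. If $|J| \leq d$, Newton's identities give the
  polynomial whose roots are $J$.

  Otherwise $d < s \leq d^2/8$. Let $m = \lceil \sqrt{2s} \rceil$, let $C_m$ be
  the Chebyshev polynomial of degree $m$, and put
  \[ Q(x) = \left( \frac{s\,(1 - C_m(1 - 2x/s))}{2m^2x} \right)^2. \]
  Since $C_m(1) = 1$ and $C_m'(1) = m^2$, this is a polynomial of degree $2(m-1)
  \leq d$ with $Q(0) = 1$. Since $|C_m| \leq 1$ on $[-1,1]$, we have $0 \leq
  Q(x) \leq 1/(4x^2)$ for $x \in [s]$, so $\sum_{x \in [s]} Q(x) < 1/2$. For
  $\ell = 1,\dots,s$ in turn, compute $\sum_{j \in J} Q(j-\ell)$ from the power
  sums, and subtract the terms with $j < \ell$, which are already known. The
  remainder is at least $1$ if $\ell \in J$ and less than $1/2$ otherwise.
\end{proof}

\section{Complexity-theoretic hardness results for \\ head-direction grammars}

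The learner above produces sentences without ever finding a setting. We next
consider the {\bf fitting problem}: given a head-direction grammar and pairs
$(t_j,w_j)$, decide whether some $p$ has $y_p(t_j) = w_j$ for all $j$.

\begin{prop}
  \label{twice}
  Let $T$ be a tree in which every inner node $v$ has two children and its own
  bit $x_v$, which says whether to exchange them. Suppose no letter labels more
  than two leaves. For any string $w$, the set of $x$ for which $T$ spells $w$
  is the solution set of a linear system over $\mathbb{F}_2$, computable in
  polynomial time.
\end{prop}

\begin{proof}
  We use induction on $T$. If $w$ is not an anagram of the leaves, return an
  inconsistent system. Otherwise, if $T$ is a leaf, return the empty system.

  Now let the root $\rho$ have subtrees $U$ and $U'$, where $U$ has no more
  leaves than $U'$. Write $w = w_1w_0w_2$, where $w_1$ and $w_2$ each have as
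  many letters as $U$ has leaves. If neither is an anagram of $U$, there is no
  solution. If just one is, then $x_\rho$ is determined, as are the strings that
  $U$ and $U'$ must spell, and we recurse on both.

  Suppose both are. Each letter of $U$ then occurs exactly once in $w_1$,
  exactly once in $w_2$, and not in $w_0$. It labels one leaf of $U$ and one of
  $U'$. Call these leaves \emph{outer} and the others \emph{middle}. The value
  of $x_\rho$ assigns one end of $w$ to $U$, and so assigns the other end to the
  outer leaves of $U'$. It therefore prescribes the position of each outer leaf,
  and leaves the positions of $w_0$ for the middle leaves. Thus $T$ spells $w$
  if and only if:
  \begin{enumerate}
    \item every two leaves that are not both middle appear in the relative order
      prescribed by $x_\rho$; and
    \item the middle leaves, read in order, spell $w_0$.
  \end{enumerate}
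  The relative order of two leaves is decided by the bit $x_v$ of their lowest
  common ancestor. So each requirement in the first condition says that $x_v$ is
  a given function of $x_\rho$, and every function of one bit is affine over
  $\mathbb{F}_2$. The second condition is vacuous if there are no middle leaves.
  Otherwise it is a single smaller instance, the same for both values of
  $x_\rho$: keep only the middle leaves and their ancestors, and suppress nodes
  with one child. There are no more recursive calls in total than nodes of $T$.
\end{proof}

\begin{thm}
  For head-direction grammars, if no terminal occurs more than twice in any
  sentence, then the fitting problem is in $\mathsf{P}$, and a polynomial-time
  cautious learner passes at most $n$ times. If three occurrences are allowed,
  the fitting problem is $\mathsf{NP}$-complete, even when every sentence is
  $abaa$.
\end{thm}

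\begin{proof}
  Suppress the unary nodes of each meaning and apply Proposition~\ref{twice}.
  Substitute $p_i - 1$ for the bit of each node of group $i$, and $0$ for the
  bit of each fixed node. The settings that fit the data form an affine subspace
  $\mathcal{A}$ of $\mathbb{F}_2^n$, or the empty set, and Gaussian elimination
  finds it.

  Given a new meaning $t$, the learner picks $p \in \mathcal{A}$ and computes
  the system for $(t,y_p(t))$. If all of $\mathcal{A}$ satisfies it, the learner
  outputs $y_p(t)$. Otherwise it passes. In that case the members of
  $\mathcal{A}$ disagree on $t$, so the answer lowers $\dim \mathcal{A}$. This
  can happen at most $n$ times.

  The fitting problem is clearly in $\mathsf{NP}$. For hardness we reduce from
  positive one-in-three satisfiability, which is $\mathsf{NP}$-complete
  \cite{schaefer78}: given triples of variables, can exactly one variable of
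  each triple be made true? Use the fixed productions $S \to b$ and $A_i \to a$,
  and for each variable $i$ the group $(S \to A_iS), (S \to SA_i)$. Regard the
  first choice as ``true''. For each triple, take the meaning that applies its
  three groups in succession and then $S \to b$. Its sentence is $abaa$ exactly
  when one of the three variables is true and the other two are false.
\end{proof}

\section{Cryptographic hardness results for \\ word-order grammars}

Hardness of fitting does not imply hardness of prediction: by
Proposition~\ref{moments}, sentences with three occurrences of a word can still
be predicted efficiently. To rule out all efficient learners, we place a
pseudorandom generator inside a mobile.

Fix a mobile $T$ of height $H$ that computes $f : \{0,1\}^d \to \{0,1\}$. The
grammar $\Gamma^{T,N}$ has terminals $0$, $1$ and \emph{markers}
$\#_1,\dots,\#_N$. It has a nonterminal $X_v$ for each node $v$ of $T$, and that
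of the root is the start symbol. For an inner node $v$, let $\alpha_{v,\beta}$
list the nonterminals of its children in ordering $\beta$. The productions are
\begin{align*}
  &X_v \to \text{the label of } v && \text{for each leaf } v, \\
  &X_v \to \#_i\, Y_{v,i} && \text{for each inner } v \text{ and } i \in [N], \\
  &(Y_{v,i} \to \alpha_{v,0}),\ (Y_{v,i} \to \alpha_{v,1})
    && \text{for each inner } v \text{ and } i \in [N].
\end{align*}
The last line is a group if its two productions differ, and a fixed production
otherwise.

For fixed $T$ there are $n = O(N)$ parameters, and the length of the sentences
is constant. Meanings have depth at most $H$. Every setting gives an unambiguous
grammar without $\varepsilon$-productions, since the next marker determines the
production for $X_v$. If $T$ is binary, $\Gamma^{T,N}$ is a head-direction
grammar.

For $\sigma \in \{0,1\}^N$, let $p^\sigma$ be the setting that gives every
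$Y_{v,i}$ ordering $\sigma_i$. For $I = (i_1,\dots,i_d)$, let $t_I$ be the
meaning that uses the marker $\#_{i_j}$ at every node that reads $b_j$.

\begin{prop}
  \label{pair}
  There are distinct strings $w_{I,0}$ and $w_{I,1}$, computable in polynomial
  time from $I$, such that for every $\sigma$ the sentence of $t_I$ under
  $p^\sigma$ is $w_{I,f(\sigma_I)}$, and the other string is not in
  $L(\Gamma^{T,N}_{p^\sigma})$.
\end{prop}

\begin{proof}
  The tree $T$ is complete and has uniform arity. So the set of positions
  occupied by the markers of a given level is the same in every sentence, under
  every setting. Form $w_{I,\beta}$ by writing $\#_{i_j}$ in the positions of
  each level that reads $b_j$, and $W_\beta$ in the remaining positions. Under
  $p^\sigma$, the nodes of $t_I$ are ordered as those of $T$ on input
  $\sigma_I$, which proves the first claim. In any derivation of either string,
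  the markers force the meaning to be $t_I$, which proves the second.
\end{proof}

The reduction now follows the usual pattern, in which a successful learner
serves as a distinguisher \cite{kearns94,daniely21}.

\begin{thm}
  \label{crypto}
  Suppose $f$ is secure for stretch $N^\tau$, and let $T$ be any mobile that
  computes $f$. Then no polynomial-time learner, even a randomized one,
  guarantees $o(n^\tau)$ expected failures on the grammars $\Gamma^{T,N}$.
  Consequently, under the local generator assumption, no polynomial-time learner
  for head-direction grammars has a failure bound polynomial in the sizes of the
  grammar and the largest meaning.
\end{thm}

\begin{proof}
  Suppose there is a learner with $o(n^\tau)$ expected failures. We are given
  tuples $I_1,\dots,I_m$ and bits $\beta_1,\dots,\beta_m$, where $m = N^\tau$.
  In round $j$, present $t_{I_j}$, record the learner's output, and announce
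  $w_{I_j,\beta_j}$ as the correct sentence. If the learner exceeds its time
  bound or stops, count all remaining rounds as failures. Accept if there are
  fewer than $m/4$ failures. This takes polynomial time.

  If $\beta_j = f(\sigma_{I_j})$ for all $j$, then by Proposition~\ref{pair} the
  data come from the setting $p^\sigma$. The expected number of failures is
  $o(m)$, so by Markov's inequality we accept with probability $1 - o(1)$.

  If the $\beta_j$ are uniform, then $\beta_j$ is independent of the earlier
  rounds and of the output in round $j$. Since $w_{I_j,0} \neq w_{I_j,1}$, each
  round is a failure with conditional probability at least $1/2$. By the
  Azuma--Hoeffding inequality we accept with probability $o(1)$. This
  contradicts the security of $f$.

  For the last statement, suppose the failure bound has degree less than $\tau$.
  Choose $f$ secure for stretch $N^\tau$, and a binary mobile $T$ for $f$ from
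  Proposition~\ref{mobile}. The grammar and each meaning can be written with
  $O(N \log N)$ bits, so the bound is $o(N^\tau)$, and the same distinguisher
  succeeds.
\end{proof}

Under the Applebaum--Lovett conjecture, the mobile of height $2d-1$ rules out
$o(n^\tau)$ failures at depth $82\tau+1$. So under that conjecture, guessing
improves the exponent in Theorem~\ref{exact} by at most a constant factor for a
polynomial-time learner.

\begin{obs}
  The theorem also applies to learning the \emph{language}, which is the task in
  \cite{andreas12}. In round $j$, ask whether $w_{I_j,1}$ is grammatical. By
  Proposition~\ref{pair} the answer is $f(\sigma_{I_j})$, and the proof is
  unchanged, even if the learner is shown $t_{I_j}$ beforehand and its correct
  sentence afterwards. An algorithm that uses equivalence queries gives an
  online learner with no more failures than queries \cite{littlestone88}. So,
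  under the assumption, no polynomial-time algorithm learns head-direction
  grammars from equivalence queries, with any hypotheses that can be evaluated
  in polynomial time.
\end{obs}

The same grammars show that the unconditional bound does not depend on ambiguity
or empty constituents, and that binary branching does not keep its exponent
bounded.

\begin{cor}
  \label{binary}
  For each $d$, every cautious learner can be forced to pass $\Omega(n^d)$ times
  on unambiguous word-order grammars without $\varepsilon$-productions, using
  meanings of depth at most $2d-1$. It can also be forced to do so on
  head-direction grammars, using sentences of length $2^{O(d^2)}$.
\end{cor}

\begin{proof}
  Let $T$ be either mobile for the conjunction of $d$ bits from
  Proposition~\ref{mobile}. In $\Gamma^{T,N}$, take the target $p^\sigma$ with
  $\sigma = 0$, and present $t_I$ for each of the $\binom{N}{d}$ increasing
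  tuples $I$. Replacing $\sigma$ by the indicator vector of $I$ changes the
  sentence of $t_I$ and of no other presented meaning, so the learner passes
  every time. If $T$ is binary of height $H$, sentences have length $2^{H+1}-1$.
\end{proof}

Our bounds are exact in terms of depth, but not in terms of sentence length. For
binary parameters and sentences of length at most $s$, Corollary~\ref{binary}
and Proposition~\ref{moments} place the exponent of $n$ for cautious learning
between $\Omega(\sqrt{\log s})$ and $O(\sqrt{s})$. We have not closed this gap.

\begin{op}
  Can word order be learned from meaning with $n^{\mathrm{polylog}(s)}$ failures
  in quasi-polynomial time, for binary parameters and sentences of length $s$,
  when the depth is unrestricted?
\end{op}

\section{Conclusion}

We have studied parameter setting in a case that looks especially favorable: the
parameters only reorder constituents, and the learner is given the structure of
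every sentence. The worst-case cost of cautious learning is the number of
nonconstant monomials of degree at most half the depth, rounded up. Under a
standard cryptographic assumption, guessing cannot bring the cost down to a fixed
polynomial. These results do not suggest that children find word order
difficult, since the sentences that force large exponents are long and extremely
repetitive. They show that a general guarantee of efficient learning from
meaning needs a further assumption, and that either shallow nesting or limited
repetition of words is enough.

\end{document}
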